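# LIMITS OF POINTBASED NECESSARY CONDITIONS IN OPTIMIZATION WITH MONOTONE EQUILIBRIUM CONSTRAINTS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimization problems with equilibrium constraints
$$0\in g(p,u)+A(u)+Q(u),$$
where $g$ is $C^1$ and $A,Q$ are maximal monotone operators on an infinite-dimensional separable Hilbert space. We ask whether the normal compactness assumption in the multiplier rule of Bao and Mordukhovich can be traded for a stronger qualification condition. We show that *any* $A$ and $Q$ can be replaced, without changing their normal coderivatives at the reference points, by continuous monotone operators whose solution map is locally single-valued, Lipschitzian, and has zero derivative at the reference parameter. Subdifferentials are replaced by gradients of convex functions, and any non-Lipschitzian modulus of continuity can be prescribed. Hence no condition on $\nabla g$ and these coderivatives ensures the multiplier rule, unless the rule already accepts every cost with zero gradient in $p$. The same obstruction arises with $Q$ unchanged when $Q$ is the normal cone mapping of a convex set that is not sequentially normally compact. For $g(p,u)=u-Bp$ with $B\ne0$, Lipschitz continuity of $A$ is the exact threshold, among concave moduli, for the rule to hold for all $Q$.

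*Keywords:* equilibrium constraints, necessary optimality conditions, coderivatives, sequential normal compactness, maximal monotone operators

*MSC 2020:* 49J53, 49J52, 47H05, 90C33

## 1. INTRODUCTION

The subject of this paper is the multiplier rule for problems constrained by a generalized equation
$$0\in G(x)+Q(x).\tag{1.1}$$
In Robinson's original model [13] the base $G$ is smooth. Bao and Mordukhovich [1] let *both* mappings be set-valued, in order to cover set-valued variational inequalities and nondifferentiable bilevel programs. They called the resulting problems SOPECs.

For a scalar $C^1$ cost $f$ and no geometric constraint, their result [1, Theorem 4.3] reads as follows. Let the spaces be Asplund and the graphs closed, let $\bar x$ be a local minimizer, and let $\bar y\in G(\bar x)\cap(-Q(\bar x))$. Assume the *qualification condition*
$$\big[x^*\in D_N^*G(\bar x,\bar y)(v),\ -x^*\in D_N^*Q(\bar x,-\bar y)(v)\big]\Longrightarrow v=0,\ x^*=0,\tag{1.2}$$
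and assume that one of the two graphs is *sequentially normally compact* (SNC) at the reference point. Then there is $v$ with
$$0\in\nabla f(\bar x)+D_N^*G(\bar x,\bar y)(v)+D_N^*Q(\bar x,-\bar y)(v).\tag{1.3}$$

We study how far this theorem can be improved on the class
$$\text{minimize } f(p,u)\quad\text{subject to}\quad 0\in g(p,u)+A(u)+Q(u).\tag{1.4}$$
Throughout, the parameter $p$ lies in a Hilbert space $P$, and the state $u$ lies in an *infinite-dimensional separable* Hilbert space $H$. The mappings $f$ and $g$ are $C^1$, and $A,Q\colon H\rightrightarrows H$ are maximal monotone. Thus $x=(p,u)$ and $G=g+A$. The class contains set-valued variational inequalities and the optimality systems of convex lower-level programs with two nonsmooth terms.

A *reference point* consists of $\bar x=(\bar p,\bar u)$, $\bar a\in A(\bar u)$ and $\bar q\in Q(\bar u)$ with $g(\bar x)+\bar a+\bar q=0$. By [10, Theorem 1.62], rule (1.3) becomes
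$$\begin{aligned}0&=\nabla_pf(\bar x)+\nabla_pg(\bar x)^*v,\\ 0&\in\nabla_uf(\bar x)+\nabla_ug(\bar x)^*v+D_N^*A(\bar u,\bar a)(v)+D_N^*Q(\bar u,\bar q)(v).\end{aligned}\tag{1.5}$$

The SNC property is known to be restrictive in function spaces [8], and it never holds in (1.4); see Proposition 2.2. Existing results avoid it through regularity of one of the two terms *around* the reference point. This is the case for variational inequalities with smooth coercive bases [6], [12], and for the coderivative sum rule under partial normal compactness [10, Theorem 3.10].

It is also known that compactness assumptions cannot simply be deleted. Borwein and Zhu [4] showed this for the first-order limiting calculus. For (1.4) one can use von Neumann's positive self-adjoint operators whose domains meet only at zero; see [5]. That pathology, however, is visible in the coderivatives. It leaves open whether a stronger *pointbased* condition, such as coercivity of the adjoint equation, could replace SNC, perhaps together with continuity of the operators and Lipschitzian stability of the solutions.

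Our main goal is to show that it cannot. We prove three results.

- Every pair $A,Q$ shares its normal coderivatives at the reference point with a pair of continuous monotone operators whose solution map is locally single-valued with strict derivative zero (Theorem 4.1). For the new pair, (1.5) fails at a strict local minimizer of a smooth convex cost, unless (1.5) is solvable for *every* cost with $\nabla_pf(\bar x)=0$ (Corollary 4.4).
- If $Q$ is the normal cone mapping of a convex set that is not SNC, as in the obstacle problem in dimension at least two, it suffices to replace $A$ alone (Theorem 4.3).
- For $g(p,u)=u-Bp$ with $B\neq0$, the rule holds whenever $A$ is Lipschitzian, by the known sum rule. No weaker concave modulus of continuity suffices, even under (1.2) (Corollary 4.5).

The construction draws on three classical ideas: Minty's parametrization [9], pairs of nearly parallel subspaces with a large sum, and logarithmically slow dependence on the radius, as in John's spiral mappings [7]. The work lies in combining them so that monotonicity, the potential structure and an arbitrary coderivative are all preserved.

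Section 2 collects the tools. Section 3 constructs the replacement operators, and Section 4 applies them to (1.4). We write $\mathbb B$ for closed unit balls and $\rightharpoonup$ for weak convergence. We fix an orthonormal basis $\{b_n\}$ of $H$ and let $\Pi_n$ be the orthogonal projection onto $E_n:=\operatorname{span}\{b_1,\dots,b_n\}$.

## 2. TOOLS OF VARIATIONAL ANALYSIS AND MONOTONE OPERATORS

We follow [10] and identify Hilbert spaces with their duals. The *Fréchet subdifferential* $\hat\partial\varphi(z)$ consists of all $\zeta$ with $\varphi(z')\ge\varphi(z)+\langle\zeta,z'-z\rangle+o(\|z'-z\|)$. The *Fréchet normal cone* $\hat N(z;\Omega)$ is the Fréchet subdifferential of the indicator function of $\Omega$. The *limiting normal cone* $N(\bar z;\Omega)$ consists of the weak limits of sequences $\zeta_n\in\hat N(z_n;\Omega)$ with $z_n\to\bar z$. The set is *SNC* at $\bar z$ if every such sequence with weak limit zero tends to zero in norm.

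The *normal coderivative* of a mapping $F$ is
$$D_N^*F(\bar u,\bar y)(v):=\{w:(w,-v)\in N((\bar u,\bar y);\operatorname{gph}F)\},$$
where $\bar y$ is omitted if $F$ is single-valued. The mapping is *partially SNC* at $(\bar u,\bar y)$ if, for Fréchet normals $(w_n,v_n)$ to its graph at points tending to $(\bar u,\bar y)$, the relations $w_n\rightharpoonup0$ and $\|v_n\|\to0$ imply $\|w_n\|\to0$.

Let $F_1\colon H\to H$ be continuous, let $F_2\colon H\rightrightarrows H$ have closed graph, and let $\bar y\in F_2(\bar u)$. By [10, Theorem 3.10], the *sum rule*
$$D_N^*(F_1+F_2)(\bar u,F_1(\bar u)+\bar y)(v)\subset D_N^*F_1(\bar u)(v)+D_N^*F_2(\bar u,\bar y)(v)\tag{2.1}$$
holds if $F_1$ is Lipschitzian around $\bar u$. It also holds if $F_2$ is partially SNC at $(\bar u,\bar y)$ and $D_N^*F_1(\bar u)(0)=\{0\}$.

For a nonexpansive $R\colon H\to H$, call $(h,\zeta)$ a *Fréchet pair of $R$ at $z$* if $\zeta\in\hat\partial\langle h,R\rangle(z)$. This is equivalent to $(\zeta,-h)\in\hat N((z,R(z));\operatorname{gph}R)$, and it implies $\|\zeta\|\le\|h\|$. Thus $\zeta\in D_N^*R(\bar z)(h)$ exactly when $(h,\zeta)$ is a weak limit of Fréchet pairs at points tending to $\bar z$.

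We also use the *fuzzy sum rule* [10, Theorem 2.33]. It says that a Fréchet subgradient of the sum of a locally Lipschitzian function and a lower semicontinuous function is arbitrarily close in norm to a sum of Fréchet subgradients of the two terms, taken at arbitrarily close points. The following consequence is standard.

**Lemma 2.1** (fuzzy chain rule). *Let $\Phi$ map a Hilbert space into $H$ and be $C^1$ around $z$. Let $\varphi\colon H\to\mathbb R$ be Lipschitzian, and let the real function $\psi$ be Lipschitzian around $z$ with constant $\kappa$. If $\zeta\in\hat\partial(\varphi\circ\Phi+\psi)(z)$, then for every $\varepsilon>0$ there are $z'\in\Phi(z)+\varepsilon\mathbb B$ and $\zeta'\in\hat\partial\varphi(z')$ with*
$$\|\zeta-\nabla\Phi(z)^*\zeta'\|\le\kappa+\varepsilon.$$

*Proof.* The vector $(\zeta,0)$ is a Fréchet subgradient at $(z,\Phi(z))$ of the sum of $\psi(z_1)+\varphi(z_2)$ and the indicator function of $\operatorname{gph}\Phi$. Hence it is arbitrarily close to vectors
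$$(\xi,\zeta')+(\nabla\Phi(z'')^*m,-m),$$
where $\|\xi\|\le\kappa$, $\zeta'\in\hat\partial\varphi(z')$, and $(z'',z')$ is arbitrarily close to $(z,\Phi(z))$. The vectors $\zeta'$ are bounded and $\nabla\Phi$ is continuous, so the estimate follows. $\square$

Standard facts on monotone operators can be found in [2]. By Minty's theorem [9], the formula
$$\operatorname{gph}A=\Big\{\Big(\frac{z+R(z)}2,\frac{z-R(z)}2\Big):z\in H\Big\}\tag{2.2}$$
is a bijection between maximal monotone operators $A$ and nonexpansive mappings $R\colon H\to H$. We call $R=2(I+A)^{-1}-I$ the *reflection* of $A$. The two graphs differ by a fixed linear isomorphism. Hence two operators have the same normal coderivative at $(0,0)$ if and only if their reflections have the same one at $0$.

Moreau [11] showed that proximal mappings are exactly the nonexpansive gradients of convex functions. Therefore $A$ is the subdifferential of a proper lower semicontinuous convex function if and only if $R$ is the gradient of a $C^1$ function.

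**Proposition 2.2** (absence of normal compactness). *In problem (1.4), neither $\operatorname{gph}G$ nor $\operatorname{gph}Q$ is SNC at any point.*

*Proof.* The SNC property is invariant under $C^1$ diffeomorphisms and under taking the product with $P$. So it suffices to treat the graph of a nonexpansive $R$ at the origin, with $R(0)=0$.

The ball $E_n\cap n^{-1}\mathbb B$ has compact image under $R$. Hence there is a unit vector $h_n\perp E_n$ with $|\langle h_n,R\rangle|<n^{-2}$ on this ball. The function $\langle h_n,R(z)\rangle+\|z\|^2$ then attains its minimum over the ball at a relatively interior point. Lemma 2.1, applied to the inclusion $E_n\to H$, gives Fréchet pairs $(h_n,\zeta_n)$ at points tending to $0$ with $\|\Pi_n\zeta_n\|\le3/n$. These pairs tend to zero weakly but not in norm. $\square$

A *modulus* is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Either $\omega(t)/t$ is bounded, or it tends to $\infty$ as $t\downarrow0$. In the second case we call $\omega$ *non-Lipschitzian*.

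**Definition 2.3** (twins). Let $A$ be maximal monotone and let $\bar a\in A(\bar u)$. An *$\omega$-twin* of $A$ at $(\bar u,\bar a)$ is a single-valued maximal monotone operator $\tilde A\colon H\to H$ such that:

- $\tilde A(\bar u)=\bar a$ and $D_N^*\tilde A(\bar u)=D_N^*A(\bar u,\bar a)$;
- $\|\tilde A(u)-\tilde A(u')\|\le\omega(\|u-u'\|)$ whenever $\|u-u'\|$ is sufficiently small;
- if $A$ is a convex subdifferential, then $\tilde A$ is the gradient of a convex $C^1$ function.

Replacing $A$ or $Q$ by a twin changes neither (1.2) nor (1.5).

## 3. EXISTENCE OF TWINS WITH PRESCRIBED STIFF DIRECTIONS

In this section we construct twins that are very strongly monotone along a subspace depending on $\|u\|$. As $u\to0$, the projections onto these subspaces tend pointwise to zero, so the coderivative does not register them.

**Definition 3.1** (escaping sequences). Bounded linear operators $J_j\colon\ell_2\to H$ form an *escaping sequence* if $\|J_j^*h\|\to0$ for every $h\in H$ and
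$$\tfrac12\|\xi\|\le\|(1-\theta)J_i\xi+\theta J_j\xi\|\le2\|\xi\|\qquad(i\ne j,\ 0\le\theta\le1,\ \xi\in\ell_2).$$

Isometries with mutually orthogonal ranges are an example.

**Theorem 3.2** (existence of stiff twins). *Let $A_1,A_2$ be maximal monotone with $0\in A_i(0)$, and let $U_1,U_2\colon\ell_2\to H$ be linear with $\|U_i\|\le2$. Let $\{J_j\}$ be escaping, let $0\le\varepsilon_j\to0$, and let $\omega$ be a non-Lipschitzian modulus. Then there are $\omega$-twins $\tilde A_i$ of $A_i$ at $(0,0)$, a nonincreasing function $s\colon(0,\infty)\to[8,\infty)$ with $s(r)\to\infty$ as $r\downarrow0$, and operators $J(r)$, $r>0$, such that the following hold.*

(a) *$J(r)$ is a convex combination of at most two operators $J_j$, each with $\varepsilon_j\le r/s(r)^2$.*

(b) *Let $u\ne0$, and put $s=s(\|u\|)$, $T_i=J(\|u\|)+U_i/s$ and $\gamma=2^{-11}$. Then*
$$\langle\tilde A_i(u')-\tilde A_i(u),u'-u\rangle\ge\gamma s^3\|T_i^*(u'-u)\|^2-\|u'-u\|^2\tag{3.1}$$
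*for $u'=0$ and for all $u'$ sufficiently close to $u$.*

*Proof.* The radii $r_k$ and indices $j_k$ chosen below are common to both operators. Everything else is done for each $i$ separately, so we drop this index and write $R_0$ for the reflection of $A_i$. All constants in $O(\cdot)$ are absolute, and $k_0\ge8$ is a sufficiently large absolute integer.

*Step 1: radii, samples and indices.* Choose $r_k\downarrow0$, $k\ge k_0$, such that
$$L_k:=\log(r_k/r_{k+1})\ge k^4,\qquad\omega(t)\ge8(k+1)^3t\quad\text{for }0\le t\le4r_k.\tag{3.2}$$

Next choose Fréchet pairs $(h_k,\zeta_k)$ of $R_0$ at points $c_k$ with $\|c_k\|\le k^{-4}r_{k+1}$, so that
$$\text{every point of }\operatorname{gph}D_N^*R_0(0)\text{ is the weak limit of a subsequence of }\{(h_k,\zeta_k)\}.\tag{3.3}$$

To see that this is possible, fix a metric on $H\times H$ that induces the weak topology on bounded sets. For $m\in\mathbb N$, let $\Gamma_m$ be the set of weak limits of Fréchet pairs with $\|h\|\le m$ at points tending to $0$. These sets are nonempty and separable, and their union is $\operatorname{gph}D_N^*R_0(0)$. List all couples $(m,\pi)$, with $\pi$ in a countable dense subset of $\Gamma_m$, as a sequence $(m_k,\pi_k)$ in which each couple occurs infinitely often. Take $(h_k,\zeta_k)$ within $1/k$ of $\pi_k$, with $\|h_k\|\le m_k$ and with $c_k$ as small as required. This gives (3.3).

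Finally choose increasing indices $j_k$ such that, for the samples of both operators,
$$\varepsilon_{j_k}\le r_{k+1}/(k+1)^2,\qquad\|J_{j_k}^*h_k\|\le1/k.\tag{3.4}$$

*Step 2: the new reflection.* Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For $r_{k+1}\le r\le r_k$ put $\theta=\chi(L_k^{-1}\log(r_k/r))$ and
$$s(r)=k+\theta,\qquad J(r)=(1-\theta)J_{j_k}+\theta J_{j_{k+1}},\qquad c(r)=(1-\theta)c_k+\theta c_{k+1}.$$
Extend these functions as constants for $r\ge r_{k_0}$. They are smooth, and they are constant near each $r_k$. Assertion (a) follows from (3.4).

Define the following functions of $r$:
$$T=J+U/s,\qquad W=T(T^*T)^{-1}T^*,\qquad S=I-W,\qquad\eta=s^{-3},\qquad\sigma=1-\eta.$$
Since $\frac14\|\xi\|\le\|T\xi\|\le3\|\xi\|$, the operator $W$ is the orthogonal projection onto the closed range of $T$, and
$$\tfrac14\|Wh\|\le\|T^*h\|\le3\|Wh\|.\tag{3.5}$$
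Hence $\|W(r)h\|\to0$ as $r\downarrow0$ for every $h$. By self-adjointness,
$$W(t_n)\xi_n\rightharpoonup0\quad\text{whenever }0<t_n\to0\text{ and }\{\xi_n\}\subset H\text{ is bounded}.\tag{3.6}$$

The first two derivatives of $s,\sigma,T,W,S$ with respect to $\theta$ are $O(1)$. By (3.2), each of these functions $M$, and also the curve $c$, satisfies
$$r\|M'\|+r^2\|M''\|=O(s^{-4}),\qquad\|c\|+r\|c'\|+r^2\|c''\|=O(s^{-4}r),\tag{3.7}$$
where primes denote derivatives in $r$.

For $z\ne0$, evaluate all coefficients at $r=\|z\|$ and put
$$\Phi(z)=Sz+c,\qquad R^\flat(z)=\sigma\big[SR_0(\Phi(z))-Wz\big].$$
Then $\|\Phi(z)\|=O(r)$ and $\nabla\Phi(z)=S+O(s^{-4})$. If $A_i$ is not a subdifferential, let $R=R^\flat$.

If $A_i$ is a subdifferential, write $R_0=\nabla\Psi_0$ with $\Psi_0(0)=0$, and let $R=\nabla\Psi$, where
$$\Psi(z)=\sigma\big[\Psi_0(\Phi(z))-\tfrac12\langle Wz,z\rangle\big].$$
Then $R(z)=R^\flat(z)+\kappa(z)z/r$ with
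$$\kappa(z)=\sigma'\big[\Psi_0(\Phi(z))-\tfrac12\langle Wz,z\rangle\big]+\sigma\big[\langle R_0(\Phi(z)),S'z+c'\rangle-\tfrac12\langle W'z,z\rangle\big].$$
The mapping $R_0$ is nonexpansive, $\|R_0(\Phi)\|\le\|\Phi\|$, and $|\Psi_0(\Phi)|\le\frac12\|\Phi\|^2$. So (3.7) shows that $\kappa(z)=O(s^{-4}r)$ and that $\kappa$ has local Lipschitz constant $O(s^{-4})$. The same bounds hold for $\kappa(z)z/r$.

In both cases set $R(0)=0$. In the second case $\Psi(z)=O(\|z\|^2)$, so $R=\nabla\Psi$ on all of $H$ once we put $\Psi(0)=0$.

Now fix $z_0\ne0$ and *freeze* $s,\sigma,S,W$ at $r=\|z_0\|$, without changing $\Phi$. By (3.7) and the bounds on $\kappa$,
$$R(z)=\sigma\big[SR_0(\Phi(z))-Wz\big]+\Lambda(z),\tag{3.8}$$
where $\|\Lambda(z_0)\|=O(s^{-4}r)$ and $\Lambda$ is Lipschitzian around $z_0$ with constant $O(s^{-4})$.

*Step 3: monotonicity and continuity.* Let $\Delta z$ and $\Delta R$ be the increments either between two points sufficiently close to $z_0$, or between $0$ and $z_0$. With the convention $\Phi(0)=0$, the increment of $R_0\circ\Phi$ has norm at most $\|S\Delta z\|+O(s^{-4})\|\Delta z\|$. The ranges of $S$ and $W$ are orthogonal, so (3.8) gives
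$$\|\Delta R\|\le(\sigma+O(s^{-4}))\|\Delta z\|,\qquad\|W(\Delta z+\Delta R)-\eta W\Delta z\|=O(s^{-4})\|\Delta z\|.$$
For large $k_0$ it follows that
$$\|\Delta R\|\le(1-\eta/2)\|\Delta z\|,\qquad\|W(\Delta z+\Delta R)\|\le2\eta\|\Delta z\|.\tag{3.9}$$

In particular, $R$ is continuous. Take any two points at distance $d>0$. At least half of the segment joining them lies outside $(d/4)\mathbb B$, and $\eta$ is nondecreasing in $r$. Integrating the first bound of (3.9) along the segment gives
$$\|\Delta R\|\le\big(1-\tfrac14\eta(d/4)\big)d.$$
So $R$ is nonexpansive and defines a maximal monotone operator $\tilde A$ by (2.2). The corresponding increments $(\Delta u,\Delta y)$ in its graph satisfy
$$\|\Delta y\|\le d,\qquad\tfrac18\eta(d/4)\,d\le\|\Delta u\|\le d.$$
Thus $\tilde A$ is at most single-valued.

If $r_{k+1}\le d/4\le r_k$, then (3.2) gives $d\le8(k+1)^3\|\Delta u\|\le\omega(\|\Delta u\|)$. If $d/4>r_{k_0}$, then $d\le8k_0^3\|\Delta u\|$. In either case $\|\Delta y\|\le\omega(\|\Delta u\|)$ whenever $\|\Delta u\|\le4r_{k_0}$.

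Uniform continuity and closedness of the graph show that $\operatorname{dom}\tilde A$ is closed. It is therefore convex, since the domain of a maximal monotone operator has convex closure. Maximality gives $\tilde A(u)+N(u;\operatorname{dom}\tilde A)\subset\tilde A(u)$, so the domain has no nonzero normals. Hence $\operatorname{dom}\tilde A=H$. If $R$ is a gradient, then $\tilde A$ is a continuous convex subdifferential, and thus the gradient of a convex $C^1$ function.

*Step 4: proof of* (b). Let $u\ne0$, and put $z_0=u+\tilde A(u)$, $r=\|z_0\|$ and $t=\|u\|$. By continuity of $\tilde A$, the increments considered in (b) satisfy (3.9). Hence
$$\langle\Delta y,\Delta u\rangle=\tfrac14\big(\|\Delta z\|^2-\|\Delta R\|^2\big)\ge\tfrac18\eta\|\Delta z\|^2,\qquad\|W\Delta u\|\le\eta\|\Delta z\|.$$
Together with (3.5), this gives
$$\langle\Delta y,\Delta u\rangle\ge\tfrac1{72}s(r)^3\|T(r)^*\Delta u\|^2.\tag{3.10}$$

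It remains to pass from $r$ to $t$. By (3.9) we have $\eta(r)r/4\le t\le r$. Integrating (3.7) over $[t,r]$ gives, for large $k_0$,
$$|s(t)-s(r)|+\|T(t)-T(r)\|=O\big(s(r)^{-4}\log(4s(r)^3)\big)\le s(r)^{-2}.$$
Therefore $s(r)\ge s(t)/2$ and $\|T(r)^*h\|^2\ge\frac12\|T(t)^*h\|^2-s(r)^{-4}\|h\|^2$. Substitution into (3.10) proves (3.1).

*Step 5: the inclusion $D_N^*R(0)\subset D_N^*R_0(0)$.* Let $(h^n,\zeta^n)\rightharpoonup(h,\zeta)$ be Fréchet pairs of $R$ at points $z_n\to0$. After passing to a subsequence, either all $z_n$ are nonzero or all are zero.

Suppose first that $z_n\ne0$, and freeze the coefficients at $\|z_n\|$. Lemma 2.1 applied to (3.8) gives a Fréchet pair $(\sigma Sh^n,\xi^n)$ of $R_0$, at a point within $1/n$ of $\Phi(z_n)$, such that
$$\|\zeta^n+\sigma Wh^n-\nabla\Phi(z_n)^*\xi^n\|\to0.$$
The vectors $\xi^n$ are bounded and $\nabla\Phi(z_n)=I-W+o(1)$. By (3.6) we get $(\sigma Sh^n,\xi^n)\rightharpoonup(h,\zeta)$. Since $\Phi(z_n)\to0$, this shows that $\zeta\in D_N^*R_0(0)(h)$.

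Suppose next that $z_n=0$. For fixed $n$ and $d\in H$, the definition of $R$ and the pointwise convergence $W(r)\to0$ give
$$\langle h^n,R(td)-R_0(td)\rangle=o(t)\quad\text{as }t\downarrow0.$$
Both mappings are Lipschitzian, so this holds uniformly on the unit sphere of $E_n$. Hence $\Pi_n\zeta^n$ is a Fréchet subgradient at $0$ of the restriction of $\langle h^n,R_0\rangle$ to $E_n$. Lemma 2.1 gives a Fréchet pair $(h^n,\xi^n)$ of $R_0$ at a point of $n^{-1}\mathbb B$ with $\|\Pi_n(\xi^n-\zeta^n)\|\le1/n$. The vectors $\xi^n$ are bounded, so $\xi^n\rightharpoonup\zeta$. Again $\zeta\in D_N^*R_0(0)(h)$.

*Step 6: the reverse inclusion.* Let $\zeta\in D_N^*R_0(0)(h)$. By (3.3), we may work along a subsequence with $(h_k,\zeta_k)\rightharpoonup(h,\zeta)$. Freeze the coefficients at $r_k$. Along this bounded subsequence, (3.4) and (3.5) give $\|Wh_k\|\to0$.

Choose $z_k$ in the range of $W$ with $\|z_k\|=r_k$, so that $Sz_k+c_k=c_k$. The coefficients are constant near $r_k$. Hence, for $z$ near $z_k$,
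$$\langle h_k,R(z)\rangle+\sigma\langle Wh_k,R_0(Sz+c_k)+z\rangle=\sigma\langle h_k,R_0(Sz+c_k)\rangle.$$
The right-hand side has the Fréchet subgradient $\sigma S\zeta_k$ at $z_k$. The second term on the left has Lipschitz constant at most $2\|Wh_k\|$. Lemma 2.1, with the identity as inner mapping, gives Fréchet pairs $(h_k,\xi_k)$ of $R$ at points tending to $0$ with $\|\xi_k-\sigma S\zeta_k\|\to0$. By (3.6) we have $\xi_k\rightharpoonup\zeta$, so $\zeta\in D_N^*R(0)(h)$.

Thus $\tilde A$ is an $\omega$-twin, and the proof is complete. $\square$

## 4. FAILURE OF NECESSARY OPTIMALITY CONDITIONS FOR SOPECs

We return to (1.4) with a fixed reference point. In the proofs of the two theorems below we translate the data so that $\bar x=0$, $\bar a=\bar q=0$ and $g(0)=0$. The first theorem imposes no further assumption on $A$ or $Q$.

**Theorem 4.1** (twins with a frozen solution map). *For every non-Lipschitzian modulus $\omega$ there are $\omega$-twins $\tilde A$ of $A$ at $(\bar u,\bar a)$ and $\tilde Q$ of $Q$ at $(\bar u,\bar q)$, independent of $g$, with the following properties.*

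(a) *For small $\rho>0$, the sum $\tilde A+\tilde Q$ is strongly monotone on $\bar u+\rho\mathbb B$ with a constant $m(\rho)$, and $m(\rho)\to\infty$ as $\rho\downarrow0$.*

(b) *The solution map of $0=g(p,u)+\tilde A(u)+\tilde Q(u)$ has a single-valued Lipschitzian localization around $(\bar p,\bar u)$. This localization is strictly differentiable at $\bar p$ with derivative zero.*

*Proof.* Apply Theorem 3.2 to $A$ and $Q$. Take isometries $J_j$ with mutually orthogonal ranges, $\varepsilon_j=0$, and $U_1=-U_2=U$, where $U\colon\ell_2\to H$ is unitary. The parallelogram law gives
$$\|T_1^*h\|^2+\|T_2^*h\|^2\ge2s^{-2}\|h\|^2.$$
Put $m(\rho)=2\gamma s(\rho)-2$. For $u$ and $u+h$ in $\rho\mathbb B$ with $h\ne0$, consider the nondecreasing function
$$\lambda(t)=\langle(\tilde A+\tilde Q)(u+th),h\rangle,\qquad0\le t\le1.$$
Adding the two inequalities (3.1) shows that its lower derivative is at least $m(\rho)\|h\|^2$ wherever $u+th\ne0$. Hence $\lambda(1)-\lambda(0)\ge m(\rho)\|h\|^2$, which proves (a).

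Let $L$ be a Lipschitz constant of $g$ around $0$, and let $\rho$ be small enough that $m(\rho)>L$. For small $p$, the operator $g(p,\cdot)+\tilde A+\tilde Q$ is continuous and strongly monotone on $\rho\mathbb B$. Its variational inequality over this ball therefore has a unique solution $u(p)$. These solutions satisfy $u(0)=0$ and
$$\|u(p)-u(p')\|\le\frac L{m(\rho)-L}\|p-p'\|.$$
For $p$ near $0$ the solution is interior, so it is the unique zero of the operator in the ball. Letting $\rho\downarrow0$ proves (b). $\square$

In many applications the field $Q$ is prescribed. We next show that for a large class of fields only $A$ needs to be replaced.

**Definition 4.2** (thin sets). A set $K\subset H$ is *thin* if there are unit vectors $w_i\rightharpoonup0$ with
$$\limsup_{i\to\infty}\ \sup_{u\in K}\langle w_i,u\rangle\le0.$$

Subsets and translates of thin sets are thin, and so are compact sets. A closed convex set that fails to be SNC at some point is thin, as one sees by taking weakly null unit normals for $w_i$.

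The cone of nonnegative functions in $H_0^1(D)$ is thin for every bounded domain $D\subset\mathbb R^d$ with $d\ge2$. Indeed, let $-w_i$ be the normalized Riesz representatives of integration over balls shrinking to a point. Then $\langle w_i,\cdot\rangle\le0$ on the cone. Moreover $w_i\rightharpoonup0$, because the functions vanishing near that point are dense. The same argument works in $L^2(D)$.

**Theorem 4.3** (freezing the solution map with a fixed field). *Suppose that the set*
$$K_Q:=\{u:\langle y-\bar q,u-\bar u\rangle\le1\text{ for some }y\in Q(u)\}$$
*is thin. This holds, in particular, if $Q=N(\cdot\,;K)$ for a thin closed convex set $K$. Then for every non-Lipschitzian modulus $\omega$ there is an $\omega$-twin $\tilde A$ of $A$ at $(\bar u,\bar a)$ such that the solutions of $0\in g(p,u)+\tilde A(u)+Q(u)$ satisfy*
$$\|u-\bar u\|=o(\|p-\bar p\|)\quad\text{as }(p,u)\to\bar x.\tag{4.1}$$

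*Proof.* Passing to a subsequence in Definition 4.2, we may assume that
$$\sup_{u\in K_Q}\langle w_i,u\rangle\le2^{-i},\qquad|\langle w_i,w_l\rangle|\le2^{-i-l}\quad(i\ne l).$$
The Gram operator of $\{w_i\}$ is then within $1/2$ of the identity. Partition $\mathbb N$ into infinite sets $\{i(j,n):n\in\mathbb N\}$, $j\in\mathbb N$, and put
$$J_j\xi=\sum_n\xi_nw_{i(j,n)},\qquad\varepsilon_j=\Big(\sum_n4^{-i(j,n)}\Big)^{1/2}.$$
The Gram estimate gives the inequalities of Definition 3.1, and it also gives $\sum_j\|J_j^*h\|^2\le\frac32\|h\|^2$. So $\{J_j\}$ is escaping. Moreover $\varepsilon_j\to0$, and $\|(J_j^*u)^+\|\le\varepsilon_j$ for $u\in K_Q$. Here $\xi^+$ denotes the coordinatewise positive part.

Define $U\colon\ell_2\to H$ by
$$U^*u=(\langle u,b_1\rangle,-\langle u,b_1\rangle,\langle u,b_2\rangle,-\langle u,b_2\rangle,\dots).$$
Then $\|U\|=\sqrt2$ and $\|(-U^*u)^+\|=\|u\|$. Apply Theorem 3.2 with $A_1=A_2=A$ and $U_1=U_2=U$, and let $\tilde A=\tilde A_1$.

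Take $u\in K_Q\setminus\{0\}$, and evaluate $s$, $J$ and $T=J+U/s$ at $\|u\|$. The function $\xi\mapsto\|\xi^+\|$ is sublinear, and $-U^*u/s=J^*u-T^*u$. Theorem 3.2(a) therefore gives
$$\|u\|/s\le\|(J^*u)^+\|+\|T^*u\|\le\|u\|/s^2+\|T^*u\|.$$
Hence $\|T^*u\|\ge\|u\|/(2s)$, and (3.1) with $u'=0$ yields
$$\langle\tilde A(u),u\rangle\ge\big(\gamma s(\|u\|)/4-1\big)\|u\|^2.\tag{4.2}$$

Now let $g(p,u)+\tilde A(u)+y=0$ with $y\in Q(u)$, $u\neq0$ and $(p,u)$ near $0$. The numbers $\langle\tilde A(u),u\rangle$ and $\langle y,u\rangle$ are nonnegative, and their sum is at most $\|g(p,u)\|\,\|u\|\le1$. So $u\in K_Q$. If $L$ is a local Lipschitz constant of $g$, then (4.2) gives
$$\big(\gamma s(\|u\|)/4-1\big)\|u\|\le L(\|p\|+\|u\|).$$
Since $s(\|u\|)\to\infty$ as $u\to0$, this proves (4.1). $\square$

Let $\mathcal E$ be the set of all $e\in H$ for which (1.5) is solvable when $\nabla f(\bar x)=(0,e)$. It depends only on $\nabla g(\bar x)$ and the two coderivatives. If $\mathcal E=H$, the rule accepts every cost with $\nabla_pf(\bar x)=0$, whether or not $\bar x$ is optimal. The next result shows that this is the only case in which the coderivatives can guarantee the rule for such costs.

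**Corollary 4.4** (no pointbased substitute for normal compactness). *Suppose that $\mathcal E\ne H$. Replace $A$ and $Q$ by their twins from Theorem 4.1 or, if $K_Q$ is thin, replace $A$ alone by its twin from Theorem 4.3. Then there is a convex $C^1$ cost $f$ with $\nabla_pf(\bar x)=0$ for which $\bar x$ is a strict local minimizer of the new problem and (1.5) has no solution. The new problem satisfies (1.2), and any other condition on $\nabla g(\bar x)$ and the two normal coderivatives, whenever the original problem does.*

*Proof.* In both cases (4.1) holds. Hence there is a continuous nondecreasing function $\mu$ with $\mu(0)=0$ such that
$$\|u-\bar u\|\le\mu(\|p-\bar p\|)\,\|p-\bar p\|$$
for all feasible points near $\bar x$. Take $e\notin\mathcal E$ and put
$$f(p,u)=\langle e,u-\bar u\rangle+\|p-\bar p\|^2+\|e\|\int_0^{2\|p-\bar p\|}\mu(t)\,dt.$$
This function is convex and $C^1$, with $f(\bar x)=0$ and $\nabla f(\bar x)=(0,e)$. At feasible points near $\bar x$ we have $f(p,u)\ge\|p-\bar p\|^2$, and $p=\bar p$ forces $u=\bar u$. So $\bar x$ is a strict local minimizer. The remaining assertions hold because twins have the same coderivatives. $\square$

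We can now locate the exact boundary for strongly monotone constraints.

**Corollary 4.5** (Lipschitz continuity is the threshold). *Let $g(p,u)=u-Bp$, where $B\colon P\to H$ is bounded, linear and nonzero, and let $\omega$ be a modulus. Consider the problems (1.4) in which $A\colon H\to H$ is single-valued and has modulus $\omega$ at small distances.*

(a) *If $\omega(t)/t$ is bounded, then every local minimizer satisfies (1.5).*

(b) *If $\omega$ is non-Lipschitzian, then some problem satisfying (1.2) has a strict local minimizer that violates (1.5). Both $A$ and $Q$ can be chosen as gradients of convex functions, with modulus $\omega$ and zero coderivative at $\bar u$.*

(c) *If $\omega$ is non-Lipschitzian and $B$ has dense range, then such a problem exists with $Q=N(\cdot\,;K)$ for any prescribed thin closed convex cone $K$, at any prescribed $(\bar u,\bar q)\in\operatorname{gph}Q$ with $\bar u\ne0$.*

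*Proof.* (a) The operator $A+Q$ is maximal monotone, so $\Sigma=(I+A+Q)^{-1}$ is nonexpansive. The feasible points are the pairs $(p,\Sigma(Bp))$. Put $e=\nabla_uf(\bar x)$. Local optimality gives
$$-\nabla_pf(\bar x)\in\hat\partial\big(\langle e,\Sigma\rangle\circ B\big)(\bar p).$$
By Lemma 2.1 and weak compactness, there is $\xi\in D_N^*\Sigma(B\bar p)(e)$ with $B^*\xi=-\nabla_pf(\bar x)$. For $v=-\xi$ this means $-e\in D_N^*(I+A+Q)(\bar u,B\bar p)(v)$. The sum rule (2.1) now yields (1.5).

(b) Start from $A=Q=0$ and $\bar x=0$. Condition (1.2) holds, and (1.5) with $\nabla f(\bar x)=(0,e)$ reads $B^*v=0$, $v=-e$. Thus $\mathcal E=\ker B^*\ne H$, and Corollary 4.4 applies.

(c) Fix $\bar p$ and start from the constant operator $A\equiv B\bar p-\bar u-\bar q$. Its coderivative is zero and $B^*$ is injective, so (1.2) holds and $\mathcal E=-D_N^*Q(\bar u,\bar q)(0)$.

Since $K$ is a cone, $(u,y)\in\operatorname{gph}Q$ implies $(tu,y)\in\operatorname{gph}Q$ for all $t>0$. So every Fréchet normal $(w,-v)$ at $(u,y)$ satisfies $\langle w,u\rangle=0$. In the limit we obtain $\mathcal E\subset\{\bar u\}^\perp\ne H$. Now apply Corollary 4.4, replacing $A$ alone. $\square$

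Part (c) covers distributed control of the obstacle problem in dimension $d\ge2$, with $H=H_0^1(D)$, $P=L^2(D)$ and $B=(-\Delta)^{-1}$. At any nonzero state, adding to the energy a suitable convex $C^1$ term, with zero gradient and zero generalized Hessian at that state, destroys the multiplier rule.

**Remark 4.6** (thinness cannot be omitted). For $Q=N(\cdot\,;K)$ with $K$ closed and convex, the conclusion of Theorem 4.3 holds for all $g$, all $A$ and all reference points *if and only if* $K$ is thin.

To prove necessity, suppose that $K$ is not thin and, without loss of generality, that $0\in K$. Then one of the closed convex sets $K+n(E_n\cap\mathbb B)$ contains $n^{-1}\mathbb B$. Otherwise separation would give unit vectors $w_n$ with
$$\sup_{u\in K}\langle w_n,u\rangle+n\|\Pi_nw_n\|\le1/n,$$
and $K$ would be thin. By [3], a closed convex set whose sum with a compact convex set has interior points has a closed affine hull of finite codimension and a nonempty relative interior.

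Let $\bar u$ be a relative interior point, and let $V$ be the subspace parallel to the affine hull. Near $(\bar u,\bar q)$ the graph of $Q$ coincides with $(\bar u+V)\times V^\perp$, so $Q$ is partially SNC there. Take $g(p,u)=u-p$ and $A$ constant. Then (2.1), and hence the proof of Corollary 4.5(a), applies to every twin of $A$. Since $\mathcal E=V^\perp\ne H$, the proof of Corollary 4.4 shows that no twin can satisfy (4.1).

**Remark 4.7** (second-order subdifferentials). Equilibrium constraints in subdifferential form are handled in [1, Remark 4.5] through second-order calculus. Apply Theorem 4.1 with $A=Q=0$ and $g(p,u)=-p$. We obtain convex $C^1$ functions $\varphi,\psi$ on $H$, whose gradients have any prescribed non-Lipschitzian modulus, such that
$$D_N^*\nabla\varphi(0)(v)=D_N^*\nabla\psi(0)(v)=\{0\}\quad\text{for all }v,$$
whereas
$$D_N^*\nabla(\varphi+\psi)(0)(v)=\begin{cases}H&\text{if }v=0,\\ \emptyset&\text{otherwise.}\end{cases}$$
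The last formula holds because the inverse of $\nabla(\varphi+\psi)$ has strict derivative zero at the origin. Thus, without partial normal compactness, both inclusions in the second-order sum rule can fail even for continuously differentiable convex functions.

**Remark 4.8** (scope of the results). The twins preserve the normal coderivatives at the reference point, which are the only derivatives of $G$ and $Q$ that enter (1.2) and (1.3). We do not claim that they preserve mixed coderivatives. Conditions that involve neighboring points, such as partial normal compactness, are not excluded by Corollary 4.4. All the counterexamples use scalar smooth costs, so they also limit extensions of [1, Theorem 4.3] to general set-valued costs.
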